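\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\newcommand{\Exp}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{profile}{Profile}

\begin{document}
\title{Sharing Unlicensed Spectrum under Correlated Private Traffic: A Folk Theorem for Full-Support Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Wireless operators in one area serve the same crowds, so their private traffic loads depend on each other and on the past. This paper asks whether such operators can share unlicensed spectrum efficiently without payments. Traffic is generated by a commonly known finite hidden Markov source with positive transition probabilities. No independence, identifiability or genericity condition is placed on the source. Transmissions are observed, and the operators have a broadcast channel and public randomization. For a general class of monotone utilities, every feasible revenue vector that strictly dominates full-spectrum sharing is shown to be approached by perfect Bayesian equilibria as the discount factor tends to one. The usual kind of scheme, in which operators broadcast their true traffic in every slot and divide the spectrum according to the public record, cannot deliver this result. For two operators with three traffic levels and an open set of memoryless joint distributions, every equilibrium in public strategies has a loss that stays bounded away from zero. The proposed scheme avoids this loss by suspending reports at random times and later asking the operators to forecast each other's statements about the unreported traffic.
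\end{abstract}

\section{Introduction}

An operator in an unlicensed band gains from transmitting over the whole band, and all operators lose when they all do so. Repeated interaction can sustain an orthogonal partition instead \cite{Etkin}. Teng, Guo and Honig \cite{Teng} showed that it can also sustain borrowing and lending of spectrum in response to privately observed traffic. In their scheme, traffic has two levels and is independent across operators and slots. Every operator broadcasts its traffic in every slot of cooperation, a design they motivate by the revelation principle.

Actual loads are driven by common causes, such as the number of people nearby, which persist over time and which no operator observes exactly. This raises two questions. 1) Can strategic operators with such traffic do as well as if their traffic were public? 2) If so, is it enough for them to report it openly?

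Most of the theory of repeated allocation with private information assumes independence across players. This is the case for the folk theorem for memoryless private types in \cite{FLM}, for the convergence rates in \cite{Balseiro,Blanchard}, and for the recent mechanism for queued demands in \cite{Lin}. Escobar and Toikka \cite{Escobar} proved approximate efficiency for independent Markov types. H\"orner, Takahashi and Vieille \cite{HTV} also allow correlated types. Their efficiency results for that case rest on identifiability conditions, and the players' types must together form the Markov state. Even with money, an efficient budget-balanced mechanism need not exist when types are correlated \cite{ACG}.

In this paper, the traffic of all operators comes from one finite hidden Markov source with positive transition probabilities. Theorem~\ref{thm:folk} answers the first question for every such source and any number of operators. If some feasible revenue vector strictly improves on full-spectrum sharing, then the equilibrium revenues of patient operators fill out the whole feasible and individually rational region. To our knowledge, this is the first efficiency theorem for correlated Markov private values that needs no identifiability condition, and it also allows hidden states. It does not contain the results of \cite{Escobar,HTV}, which treat more general stage games and, in \cite{Escobar}, chains with zero transition probabilities.

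The answer to the second question is no. Theorems~\ref{thm:public} and~\ref{thm:example} give an open set of memoryless traffic distributions for two operators under which all public equilibria are uniformly inefficient, although efficiency can be approached by other equilibria. The revelation principle concerns confidential reports to a mediator. With correlated traffic, it does not justify broadcasting them.

The scheme starts from Groves credits \cite{Groves}, which are redeemed in future spectrum. The difficulty is to finance their random total. With independent traffic, the change in the expected total caused by one operator's report can be charged to another operator \cite{Athey}. With correlated traffic, the operator who is charged can manipulate the charge. We cancel this incentive by an unbiased refund, computed from a sparse random sample of traffic values that are never broadcast. Unusually large refunds are financed by penalties on a chain of forecasts, which every operator expects to cost almost nothing, whatever traffic it has seen.

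Several ingredients are borrowed. Delayed communication, and statements that affect only other players' payoffs, come from \cite{AMP,Compte,Kandori}. Rare random audits appear in \cite{BenPorath}. Chan and Zhang \cite{Chan} showed, for repeated moral hazard with memoryless signals, that side payments can remove all losses except those that become self-evident. Our forecasts implement their insight using the convergence of iterated expectations \cite{Samet}. Blocks whose incentives do not depend on initial beliefs are used in \cite{HO}, and the update of the balances follows \cite{FLM}. The converse adapts the argument of \cite{RMM}. The new steps are to create the required secrecy when the private information must be broadcast to be useful, and to obtain exact incentives when beliefs about a hidden state never reset.

Section~\ref{sec:model} gives the model. Section~\ref{sec:public} treats public schemes, and Section~\ref{sec:blackout} presents the new scheme and the main theorem. Section~\ref{sec:example} works out an example that separates the two, and Section~\ref{sec:conclusion} concludes.

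\section{System Model}\label{sec:model}

There are $n\ge2$ operators and a band of $W$ Hz. In slot $t=0,1,\dots$, operator $i$ privately learns its traffic intensity $\Lambda_t^i$, which lies in a finite set $\mathcal L^i$. It then chooses a power spectral density (PSD) $p_t^i$ with $0\le p_t^i(f)\le P$, normalized by the noise. All PSDs are observed by everyone. Before transmitting, the operators may use finitely many rounds of broadcasts, including rounds in which they speak simultaneously. Public random numbers, independent of the traffic, are available between rounds. There is no money and no mediator.

Write $\Lambda_t=(\Lambda^1_t,\dots,\Lambda_t^n)\in\mathcal L=\prod_i\mathcal L^i$. We assume that there is an unobserved process $Z_t$ with values in a finite set $\mathcal Z$ such that $S_t=(Z_t,\Lambda_t)$, $t\in\mathbb Z$, is a stationary Markov chain on $\mathcal Z\times\mathcal L$ and, for some $q\in(0,1)$,
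\begin{align}\label{eq:positive}
\Prob(S_{t+1}=s'\mid S_t=s)\ge q\qquad\text{for all }s,s'.
\end{align}
The law of the chain is common knowledge. The model includes memoryless traffic with any full-support joint distribution, and Markov traffic with any positive transition matrix. Put $\gamma=1-q$.

The utility $u^i(p,\lambda)$ of operator $i$ depends on the PSD profile $p$ and on its own traffic $\lambda$. We assume the following.
\begin{itemize}
\item[a)] $u^i$ is bounded, measurable and nonnegative, and is zero when operator $i$ is silent.
\item[b)] $u^i$ is nondecreasing in $p^i$ and nonincreasing in every other PSD.
\item[c)] The utility $e^i(\lambda)$ of using the whole band alone at peak power is positive, and is different for different $\lambda\in\mathcal L^i$.
\end{itemize}
The utilities in \cite{Teng} have the form $\pi^i(x^i,\lambda)$, where $\pi^i$ is strictly increasing and strictly concave in the effective bandwidth $x^i$, and strictly supermodular. For the Shannon rate,
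\begin{align}\label{eq:bandwidth}
x^i=\frac{1}{\log(1+P)}\int\log\Big(1+\frac{p^i(f)}{1+\sum_{j\ne i}p^j(f)}\Big)\,{\rm d}f .
\end{align}
These utilities satisfy a)--c) once the utility of silence is subtracted. Conditions a)--c) also allow unequal channel gains and partially overlapping cells.

The revenue of operator $i$ is $(1-\delta)\Exp\sum_{t\ge0}\delta^tu^i(p_t,\Lambda_t^i)$, where $\delta\in[0,1)$. A \emph{perfect Bayesian equilibrium} consists of strategies and beliefs about the unobserved past. Each strategy must be optimal at every information set of its operator, and beliefs must follow Bayes' rule whenever it applies.

Let $\mathcal U$ be the closed convex hull of the expected utility vectors obtained when the PSDs are chosen as a function of $\Lambda_t$. Its support function is
\begin{align}
h(\alpha)=\Exp\Big[\sup_p\sum_i\alpha_iu^i(p,\Lambda_t^i)\Big].
\end{align}
Let $u_f^i$ be the expected utility under \emph{full-spectrum sharing}, in which all operators use peak power over the whole band. Define
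\[
\mathcal U^*=\{v\in\mathcal U: v^i\ge u_f^i\text{ for all }i\}.
\]

\begin{lemma}\label{lem:outer}
Every Nash equilibrium has its revenue vector in $\mathcal U^*$. Permanent full-spectrum sharing is an equilibrium under any beliefs.
\end{lemma}
\begin{proof}
The expected utility vector $v$ of any slot satisfies $\alpha\cdot v\le h(\alpha)$ for all $\alpha$, so it lies in $\mathcal U$. So does a discounted average of such vectors. By b), using peak power everywhere guarantees $u_f^i$ and is a best reply to any fixed PSDs.
\end{proof}

We need a standard forgetting property. A \emph{condition} is an event that specifies some coordinates of $S_t$ in finitely many slots.

\begin{lemma}\label{lem:forget}
Assume \eqref{eq:positive}.
\begin{itemize}
\item[(i)] Let $t_1\le t_2$ and $g,g'\in\{0,1,\dots,\infty\}$. Suppose two conditions make the same specifications in all slots $t$ with $t_1-g<t<t_2+g'$. Then the two conditional laws of $(S_{t_1},\dots,S_{t_2})$ are within $\gamma^g+\gamma^{g'}$ in total variation.
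\item[(ii)] Given any condition, any assignment of values to unspecified coordinates within $L+1$ consecutive slots has probability at least $q^{L+2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Given a condition, $S_t$ is an inhomogeneous Markov chain. Its transition from $s$ to $s'$ into slot $t$ has probability proportional to $\Prob(s'\mid s)\varphi_t(s')$, where $\varphi_t$ depends only on the specifications from slot $t$ on. Every row of this kernel dominates $q\varphi_t/\sum_{s'}\varphi_t(s')$, so the kernel contracts total variation by the factor $\gamma$. Changing the specifications up to slot $t_1-g$ therefore changes the law of $(S_{t_1},\dots,S_{t_2})$ by at most $\gamma^g$. The backward kernels are proportional to $\tilde\varphi_t(s)\Prob(s'\mid s)$, where $\tilde\varphi_t$ depends only on the specifications up to slot $t$. The same argument thus handles the other side, which proves (i).

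For (ii), condition also on the states just before and just after the $L+1$ slots. Each admissible path between them has weight at least $q^{L+2}$, and the weights sum to at most one.
\end{proof}

\section{Public Sharing Schemes}\label{sec:public}

In this section $n=2$, and the vectors $\Lambda_t$ are independent over time with a full-support distribution $\mu$, written as a matrix with rows indexed by $\mathcal L^1$. The utilities are $\pi^i(x^i,\lambda^i)$, continuous and strictly concave in $x^i$. The attainable effective bandwidths form the triangle $\mathcal X=\{x\ge0:x^1+x^2\le W\}$. Let $x^*(\lambda)$ be the unique point of $\mathcal X$ that maximizes the sum utility.

A strategy is \emph{public} if the operator's behavior in a slot depends only on the public history, its current traffic and fresh randomization. A \emph{public equilibrium} is a pair of public strategies that is a Nash equilibrium from the start of every slot, after every public history. The profiles of \cite{Teng} use public strategies. So does any scheme in which the operators broadcast their true traffic and set their PSDs from the public history.

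A \emph{disguise} of operator $i$ is a stochastic matrix $\sigma_i$ on $\mathcal L^i$: with traffic $\lambda$, the operator acts as if its traffic were $\lambda'$ with probability $\sigma_i(\lambda,\lambda')$. Its \emph{gain} $G_i$ is the resulting change in operator $i$'s expected one-slot utility when the split is $x^*$ and the other operator is truthful.

\begin{theorem}\label{thm:public}
In the setting of this section, suppose there are disguises with
\begin{align}\label{eq:disguise}
\sigma_1^{\top}\mu=\mu\sigma_2\qquad\text{and}\qquad G:=G_1+G_2>0 .
\end{align}
Then there is $c>0$ such that, for every $\delta$ and every choice of message sets, every public equilibrium has sum revenue at most $h(1,1)-c$.
\end{theorem}
\begin{proof}
Let $\tilde\mu=\mu\sigma_2$. For $x\in\mathcal X$ and $m\in\mathcal L$, let $\ell(x,m)\ge0$ be the loss in sum utility from using $x$ instead of $x^*(m)$ when the traffic is $m$. Let
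\[
\phi(x,m)=\sum_{i=1}^2\Big[\sum_{\lambda\in\mathcal L^i}\frac{\mu(\lambda,m^{-i})\sigma_i(\lambda,m^i)}{\mu(m)}\pi^i(x^i,\lambda)-\pi^i(x^i,m^i)\Big].
\]
Then $\Exp\,\phi(x^*(\Lambda_0),\Lambda_0)=G$. Both functions are continuous in $x$, and $\ell$ vanishes only at $x^*(m)$. By compactness there is $C\ge\max_m\tilde\mu(m)/\mu(m)$ such that
\[
\phi(x,m)\ge\phi(x^*(m),m)-G/2-C\ell(x,m)\qquad\text{for all }x,m.
\]

Fix $\delta$, and let $\overline V$ be the supremum of the sum revenue over public equilibria. Take a public equilibrium with sum revenue $V_0$. Let $x$ be its split in slot 0, and let $V_1\le\overline V$ be its continuation sum revenue from slot 1.

Suppose one operator uses its disguise in slot 0 only. Whichever operator does so, the pair of intensities acted upon has law $\tilde\mu$. Given that this pair is $m$, the public outcome of the slot has the same law as in equilibrium given $\Lambda_0=m$. That outcome determines both continuation revenues, because the strategies are public. Neither deviation is profitable, so adding the two inequalities gives
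\[
(1-\delta)\Exp\,\phi(x,\Lambda_0)+\delta\,\Exp\Big[\Big(\frac{\tilde\mu(\Lambda_0)}{\mu(\Lambda_0)}-1\Big)V_1\Big]\le0 .
\]
The factor multiplying $V_1$ has mean zero, so $V_1$ may be replaced by $V_1-\overline V$. Hence
\[
(1-\delta)\big(G/2-C\,\Exp\,\ell(x,\Lambda_0)\big)\le\delta C\,\Exp[\overline V-V_1].
\]
Since $V_0=(1-\delta)(h(1,1)-\Exp\,\ell(x,\Lambda_0))+\delta\Exp V_1$, we obtain
\[
V_0\le(1-\delta)\big(h(1,1)-G/(2C)\big)+\delta\overline V .
\]
Taking the supremum over equilibria proves the claim with $c=G/(2C)$.
\end{proof}

Section~\ref{sec:example} shows that \eqref{eq:disguise} holds on an open set of distributions.

\section{Sharing Schemes with Blackouts}\label{sec:blackout}

We return to the general model and scale the utilities so that $u^i\le1$. Time is divided into blocks. In each block the operators earn \emph{credits}, which are numbers computed from public information. We first treat credits as if they added to utility. Section~\ref{sec:equilibrium} shows how to redeem them in spectrum.

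Fix $\epsilon\in(0,1/2)$. Each block is designed for a unit vector $\alpha\in\mathbb R^n$ of weights, which may have either sign. Let $I=\{i:\alpha_i\ge\epsilon\}$.

\subsection{One-Slot Rules}

A rule maps reports $m\in\mathcal L$ to a public lottery over PSD profiles and a vector of credits. It has \emph{margin} $\kappa$ if, for any reports of the others, a false report lowers an operator's expected utility plus credit by at least $\kappa$.

The \emph{opening rule} is a version of the procedure in \cite{BDM}. For each $i$, it gives operator $i$ the whole band with probability $e^i(m^i)/n$. With the remaining probability, all are silent. Operator $i$ is credited $-e^i(m^i)^2/(2n)$. With traffic $\lambda$ it expects
\[
\frac{e^i(\lambda)^2-(e^i(\lambda)-e^i(m^i))^2}{2n},
\]
so by c) the rule has a margin $\kappa_0\in(0,1]$.

When $|I|\ge2$, we also define a \emph{main rule}. For each $\lambda\in\mathcal L$, choose a PSD profile in which the operators outside $I$ are silent and $\sum_i\alpha_iu^i(p,\lambda^i)$ is within $(n+1)\epsilon$ of its unrestricted supremum. This is possible by a) and b). Given $m$, select among these finitely many profiles a maximizer $p$ of $\sum_{j\in I}\alpha_ju^j(p,m^j)$, and credit each $i\in I$ with $\alpha_i^{-1}\sum_{j\in I\setminus\{i\}}\alpha_ju^j(p,m^j)$. This is a Groves rule, so it has margin 0.

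The main rule uses this selection with probability $1-\epsilon$ and the opening lottery with probability $\epsilon$. Its credits $\tau^i(m)$ are the corresponding averages, shifted by constants so that $\Exp\,\tau^i(\Lambda_t)=0$. It has margin $\kappa=\epsilon\kappa_0$, and $|\tau^i|\le n/\epsilon$. Under true reports, its expected $\alpha$-weighted utility is at least $h(\alpha)-3n\epsilon$. The weighted total of its credits,
\[
F(m)=\sum_i\alpha_i\tau^i(m),
\]
has mean zero and satisfies $|F|\le n^2$.

We next divide this total among individual reports. A \emph{word} is a finite list of intensities, ordered by slot and then by operator, that starts at the beginning of a slot. For a word $w$ and a possible next entry $\lambda$, define
\begin{align}
\Psi(w)&=\sum_{t\ge1}\Exp[F(\Lambda_t)\mid\text{the traffic from slot 1 on begins with }w],\\
D(w,\lambda)&=\Psi(w\lambda)-\Psi(w).
\end{align}
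The empty word has $\Psi=0$. If $w$ contains exactly $g$ complete slots $m_1,\dots,m_g$, then Lemma~\ref{lem:forget}(i) bounds the term $t=g+1+j$ by $2n^2\gamma^j$. Thus, with $B=\lceil5n^2/q\rceil$,
\begin{align}\label{eq:potential}
\Big|\Psi(w)-\sum_{t=1}^gF(m_t)\Big|\le\frac{2n^2}{q}\le B,\qquad |D|\le B .
\end{align}
By the tower property,
\begin{align}\label{eq:martingale}
\sum_\lambda\Prob(\text{the next entry is }\lambda\mid w)\,D(w,\lambda)=0 .
\end{align}

\subsection{The Block Protocol}

The parameters are positive integers $L,M,N$ and a probability $\eta\in(0,1)$. Put $N_0=\lceil\epsilon N\rceil$, $T=N_0+N$ and $\omega=(1-\eta)/\eta$. A block has $T$ slots. Within a slot, reports are requested in the order $1,\dots,n$.

The first $N_0$ slots use the opening rule. The other $N$ slots form the \emph{main phase}. If $|I|\le1$, the main phase has no messages or credits: the operator in $I$, if any, uses the whole band and the others are silent. This gives expected weighted utility at least $h(\alpha)-n\epsilon$ per slot. If $|I|\ge2$, the main phase proceeds as follows.

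\emph{Blackouts.} Just before each request, a public coin calls a \emph{blackout} with probability $\eta$. The request is then cancelled, and the operator who was about to report is the \emph{witness}. Nobody reports or transmits in the rest of that slot or in the next $L$ slots of the block. Every slot in which all $n$ reports are made is \emph{complete} and uses the main rule.

The outcomes of the coins form the \emph{schedule}. If there are $J$ blackouts, they divide the reports of the main phase into words $w_1,\dots,w_{J+1}$, possibly empty, with $w_j$ preceding blackout $j$. Let $g_j$ be the number of complete slots in $w_j$. Call the schedule \emph{regular} if $J\le2n\eta N$. Put $\xi=\gamma^L+(1-q^{L+2})^M$, and define the following functions of the schedule:
\begin{align}\label{eq:thresholds}
\Gamma=\sum_{j=1}^{J+1}\gamma^{g_j},\qquad R_r=4^r(4B\Gamma+N^{2/3}+1),\qquad H=R_M+2B(\xi J+\Gamma).
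\end{align}

\emph{Closing round.} Fix distinct $i_1,i_2\in I$. For each operator $k$, put $k_0=k$, and let $k_1,\dots,k_M$ alternate between $i_1$ and $i_2$, with $k_1\ne k$. The last round of messages in the block is simultaneous. Each operator $k$ is asked to state
\begin{align}\label{eq:statement}
y_0^k=\sum_{j:\ k\text{ is the witness of blackout }j}D(w_j,\lambda_j),
\end{align}
where $\lambda_j$ is the intensity that the witness was about to be asked for. It may state any value that this sum can take given the public record, so $|y_0^k|\le BN$.

If the schedule is regular, then for each $k$ and $r=1,\dots,M$, operator $k_r$ also announces an integer $y_r^k\in[-BN,BN]$ as its \emph{forecast} of $y_{r-1}^k$. The forecast carries the penalty
\begin{align}\label{eq:penalty}
\Phi_r^k=\big(|y_{r-1}^k-y_r^k|-R_{r-1}\big)^++\beta_r^k(y_r^k+BN)+1_{\{r=M\}}(y_M^k-H)^+ .
\end{align}
The numbers $\beta_r^k\in[0,N^{-2}]$ break ties. They are determined by the schedule and the reports of the block. If the schedule is not regular, there are no forecasts or penalties.

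\emph{Credits.} The credits of the main phase have four parts.
\begin{itemize}
\item[1)] Each operator $i$ receives $\tau^i(m)$ for every complete slot with reports $m$.
\item[2)] Whenever operator $k$ extends the current word $w$ by a report $\lambda$, operator $k_1$ receives $-D(w,\lambda)/\alpha_{k_1}$. At the end, operator $k_1$ receives the refund $\omega y_0^k/\alpha_{k_1}$.
\item[3)] For each forecast, operator $k_r$ receives $-\omega\Phi_r^k/\alpha_{k_r}$.
\item[4)] Operator $i_1$ receives $-\Delta/\alpha_{i_1}$, where
\begin{align}\label{eq:fee}
\Delta=B(J+1)+n\omega\cdot\begin{cases}H+R_M,&\text{if the schedule is regular,}\\ BN,&\text{otherwise.}\end{cases}
\end{align}
\end{itemize}
Part 1 makes true reports optimal. The charges in part 2 cancel the weighted total of part 1, up to a bounded amount per word, and the refund cancels their effect on incentives. Parts 3 and 4 pay for the refund.

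For every $\alpha$, each operator $i$ also receives a small adjustment $c^i$ that depends on the first few reports of the opening. Appendix~\ref{app:block} specifies $c^i$, the numbers $\beta_r^k$ and the prescribed forecasts. The \emph{prescribed messages} are true reports, the true statement \eqref{eq:statement}, and those forecasts.

Let $X^i$ be the total credit of operator $i$ in the block. Let $U^i$ be the sum of its utilities, discounted to the first slot of the block. Call $U^i+X^i$ its \emph{score}. Let $s$ denote the state of the chain in the slot before the block.

\begin{lemma}\label{lem:block}
For every $\epsilon\in(0,1/2)$ there are $L,M,\eta,N$ with $N_0\le2\epsilon N$, and constants $\delta_1<1$ and $\overline X$, with the following property. For each $\delta\in[\delta_1,1)$ and each unit vector $\alpha$, there is a vector $\overline\Pi(\alpha)$ such that, when the PSDs follow the protocol:
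\begin{itemize}
\item[(i)] Suppose the others send the prescribed messages throughout the block. For every $s$, and at every point at which operator $i$ has made no false report in the block, the prescribed messages maximize its expected score.
\item[(ii)] Under the prescribed messages, $\Exp[U^i+X^i\mid s]=\overline\Pi^i(\alpha)+a^i(s)$, where $a^i$ does not depend on $\alpha$ and $|a^i|\le N_0$.
\item[(iii)] For all messages and schedules, $\|X-\overline\Pi(\alpha)\|\le\overline X$ and
\[
\alpha\cdot\big(X-\overline\Pi(\alpha)\big)\le-N\big(h(\alpha)-6n\epsilon\big).
\]
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:block}.

\subsection{The Equilibrium}\label{sec:equilibrium}

Let $b_0$ be an interior point of $\mathcal U^*$. Choose $\rho>0$ so that the closed Euclidean ball of radius $2\rho$ about $b_0$ lies in $\mathcal U^*$. Apply Lemma~\ref{lem:block} with $\epsilon=\rho/(16n)$.

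\begin{profile}\label{prof}
Play begins in the cooperation state, with public balance vector $b_0$.
\begin{itemize}
\item[I.] Cooperation state, in block $l=0,1,\dots$ with balance $b_l$:
\begin{itemize}
\item[a.] Use the block protocol for $\alpha^{(l)}=(b_l-b_0)/\|b_l-b_0\|$, or for a fixed unit vector if $b_l=b_0$. Transmit the PSD that it assigns.
\item[b.] Send the prescribed messages. An operator that has made a false report in the current block instead sends messages that maximize its expected score for that block.
\item[c.] With $X_l$ the credits of the block, set
\begin{align}\label{eq:update}
b_{l+1}=\delta^{-T}\Big[b_l+(1-\delta)\big(X_l-\overline\Pi(\alpha^{(l)})\big)\Big].
\end{align}
\end{itemize}
\item[II.] Punishment state: once any operator transmits a PSD other than the assigned one, all operators use full-spectrum sharing forever.
\end{itemize}
\end{profile}

\begin{theorem}\label{thm:folk}
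Consider the model of Section~\ref{sec:model}, with traffic satisfying \eqref{eq:positive} and utilities satisfying a)--c). Let $v\in\mathcal U$ satisfy $v^i>u_f^i$ for all $i$, and let $\epsilon'>0$. There are $b_0$, $\rho$ and $\delta_0<1$ such that, for every $\delta\in(\delta_0,1)$, Profile~\ref{prof} with suitable beliefs is a perfect Bayesian equilibrium whose revenue vector is within $\epsilon'$ of $v$.

Consequently, if such a $v$ exists, the set of perfect Bayesian equilibrium revenue vectors converges to $\mathcal U^*$ in Hausdorff distance as $\delta\to1$.
\end{theorem}

The proof, in Appendix~\ref{app:folk}, shows that the balances stay near $b_0$ whatever is reported, so that credits are redeemed exactly. In the interference-limited setting of \cite{Teng}, equal orthogonal sharing strictly dominates full-spectrum sharing \cite[Lemma 1]{Teng}, so the required $v$ always exists there.

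\section{A Numerical Example}\label{sec:example}

Let $n=2$, $W=1$ and $P\ge3$, with effective bandwidths \eqref{eq:bandwidth} and $\pi^i(x,\lambda)=\lambda x^{0.9}$. Up to scaling and a relabeling of intensities, this is the Cobb--Douglas utility used in \cite{Teng}. Let $\mathcal L^1=\{2,32,128\}$ and $\mathcal L^2=\{1,4,64\}$. With rows and columns in increasing order, put
\[
\mu_0=\frac1{20}\begin{pmatrix}0&1&10\\0&0&1\\8&0&0\end{pmatrix},\quad
\sigma_1=\begin{pmatrix}\frac{10}{11}&\frac1{11}&0\\0&0&1\\\frac18&0&\frac78\end{pmatrix},\quad
\sigma_2=\begin{pmatrix}\frac78&0&\frac18\\1&0&0\\0&\frac1{11}&\frac{10}{11}\end{pmatrix}.
\]

\begin{theorem}\label{thm:example}
In this example, let the traffic be independent over time, with any full-support distribution $\mu$ sufficiently close to $\mu_0$. The sum revenue of public equilibria is bounded away from $h(1,1)$, uniformly in $\delta$. In contrast, the supremum of the sum revenue over perfect Bayesian equilibria tends to $h(1,1)$ as $\delta\to1$.
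\end{theorem}
\begin{proof}
At each frequency, the sum rate is the logarithm of $(1+p^1+p^2)^2/((1+p^1)(1+p^2))$. This ratio is convex in each power, and at the corners of $[0,P]^2$ it is at most $1+P$. Hence $x^1+x^2\le1$. Orthogonal sharing attains all of $\mathcal X$.

Direct multiplication gives
\[
\sigma_1^\top\mu_0=\mu_0\sigma_2=\tilde\mu_0:=\frac1{20}\begin{pmatrix}1&10/11&100/11\\0&1/11&10/11\\7&0&1\end{pmatrix},
\]
which has the same marginals as $\mu_0$.

The efficient shares are proportional to $(\lambda^i)^{10}$, and the two intensities always differ by a factor of at least two. So $(x^{*i})^{0.9}$ is within $2^{-9}$ of 1 for the operator with the larger intensity, and within $2^{-9}$ of 0 for the other. If these values were exactly 1 and 0, the gains would be $(32+2/11)/20$ and $-(4+64/11)/20$. Each operator misrepresents its traffic with probability $3/20$, and the approximation changes the effect of a misrepresentation by at most $128\cdot2\cdot2^{-9}=1/2$. Therefore, at $\mu_0$,
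\[
G\ge(28-62/11-3)/20>0.9 .
\]

To pass to nearby distributions, let $\nu$ be the product of the marginals of $\mu_0$. For small $\vartheta>0$, put $E=(1-\vartheta)\tilde\mu_0+\vartheta\nu-\mu_0$. Its row and column sums are zero. Since $\mu_0$ is invertible, for $\mu$ near $\mu_0$ we can define
\[
\hat\sigma_1^\top=(\mu+E)\mu^{-1},\qquad\hat\sigma_2=\mu^{-1}(\mu+E).
\]
Then $\hat\sigma_1^\top\mu=\mu\hat\sigma_2$, and both $\hat\sigma_i$ have row sums one. At $\mu_0$, the matrix $\hat\sigma_i$ applies $\sigma_i$ with probability $1-\vartheta$ and otherwise draws from operator $i$'s marginal. Its entries are therefore positive, and the sum of the gains is positive for small $\vartheta$. Both properties persist near $\mu_0$, so Theorem~\ref{thm:public} applies.

At $\mu_0$, the efficient split gives revenues above 51 and 35. Full-spectrum sharing gives each operator an effective bandwidth below $1/2$, and hence revenues below 29 and 20. These inequalities also persist near $\mu_0$, so Theorem~\ref{thm:folk} applies to the efficient revenue vector.
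\end{proof}

\section{Conclusion}\label{sec:conclusion}

For hidden Markov traffic with positive transition probabilities, patient operators can approach every feasible revenue vector that strictly dominates full-spectrum sharing, whatever the dependence among their loads. For some distributions, this requires an operator to keep part of its traffic private and act on it later. The result describes what is attainable in the limit. The construction needs a known traffic law and very long blocks, and we have not optimized its rate of convergence. Whether \eqref{eq:positive} can be weakened to irreducibility is left open.

\appendices
\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

The constant $B$ depends only on $n$ and $q$. Choose $L$, and then $M$, so that $2Bn^2\xi<\epsilon/3$. Next choose $\eta$ so small that
\begin{align}\label{eq:eta}
(L+1)n\eta\le\epsilon,\qquad \frac{4^{M+2}Bn^3\eta}{q}<\frac\epsilon3,\qquad|\mathcal L|^{2n\eta(L+1)}\gamma^{\epsilon}<1 .
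\end{align}
We then take $N$ large, with $\epsilon N\ge n$, and finally $\delta_1$ close to 1. All estimates are uniform in $\alpha$. We treat $|I|\ge2$. When $|I|\le1$, the same argument applies with all messages and credits of the main phase omitted.

\subsection{The Forecasts}

Fix a regular schedule and a record of all reports in the block, including the opening. Let $\mathcal C$ be the condition that the traffic agrees with this record. Let $z^i$ be the unreported traffic of operator $i$ in the block. The public random numbers are independent of the traffic. So, given $s$ and true reports, operator $i$'s belief about the block's traffic in the closing round is $\Prob(\cdot\mid\mathcal C,z^i,s)$. Fix $k$ and drop the superscript $k$.

\begin{lemma}\label{lem:forecast}
For all large $N$, uniformly in the regular schedule and the record, there are numbers $\beta_r\in[0,N^{-2}]$ and forecasts $y_r(z^{k_r})$, $r=1,\dots,M$, with the following property. For every $s$ and $z^{k_r}$, when $y_{r-1}$ is as prescribed, $y_r(z^{k_r})$ minimizes $\Exp[\Phi_r\mid\mathcal C,z^{k_r},s]$, and the minimum is at most $3B/N$.
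\end{lemma}
\begin{proof}
1) \emph{Iterated expectations.} Let $\zeta_j$ be the unreported traffic in the slots of blackout $j$, and let $\zeta_j^i$ be the part that belongs to operator $i$. Put $f_{j,0}=D(w_j,\lambda_j)$ if $k$ is the witness of blackout $j$, and $f_{j,0}=0$ otherwise. Define
\[
f_{j,r}=\Exp\big[f_{j,r-1}\mid\mathcal C,\zeta_j^{k_r}\big],\qquad Y_r=\sum_{j=1}^Jf_{j,r}.
\]
Then $Y_0=y_0$, $Y_r$ is a function of $z^{k_r}$, $|f_{j,r}|\le B$ and $|Y_r|\le BN$.

Since $k_{r-1}\ne k_r$, Lemma~\ref{lem:forget}(ii) shows that every value of $\zeta_j^{k_{r-1}}$ has probability at least $q^{L+2}$, given $\mathcal C$ and any value of $\zeta_j^{k_r}$. Each step therefore multiplies $\max f_{j,r}-\min f_{j,r}$ by at most $1-q^{L+2}$.

For fixed $j$, all the $f_{j,r}$ have the same mean given $\mathcal C$. By \eqref{eq:martingale} and stationarity, $f_{j,0}$ has mean zero given the condition that specifies only the word $w_j$. This condition agrees with $\mathcal C$ in the first slot of the blackout, the $g_j$ slots before it and the $L$ slots after it. Lemma~\ref{lem:forget}(i) gives $|\Exp[f_{j,0}\mid\mathcal C]|\le2B(\gamma^{g_j}+\gamma^L)$. Combining the bounds on the range and the mean yields
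\begin{align}\label{eq:top}
|Y_M|\le2B(\xi J+\Gamma)\qquad\text{for every }z^{k_M}.
\end{align}

2) \emph{Concentration.} Work under $\Prob(\cdot\mid\mathcal C,z^{k_r},s)$, and reveal $\zeta_1,\dots,\zeta_J$ in order. Consider the two conditions $(\mathcal C,z^{k_r},s,\zeta_1,\dots,\zeta_{j-1})$ and $(\mathcal C,\zeta_j^{k_r})$. They agree in the slots of blackout $j$, in the $g_j$ complete slots before it and in the $g_{j+1}$ complete slots after it. So the mean of $f_{j,r-1}$ under the first condition differs from $f_{j,r}$ by at most $2B(\gamma^{g_j}+\gamma^{g_{j+1}})$. These errors sum to at most $4B\Gamma$.

Subtracting these conditional means from $Y_{r-1}$ leaves a martingale with at most $N$ increments, each bounded by $2B$. By Azuma's inequality, for large $N$,
\begin{align}\label{eq:azuma}
\Prob\big(|Y_{r-1}-Y_r|>R_0-1\mid\mathcal C,z^{k_r},s\big)\le2\exp\Big(-\frac{N^{1/3}}{8B^2}\Big)\le\frac1{2N^2}.
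\end{align}

3) \emph{A minimizer that does not depend on $s$.} We construct the forecasts by induction on $r$, maintaining
\begin{align}\label{eq:induction}
|y_r-Y_r|\le R_r-R_0\qquad\text{for every }z^{k_r}.
\end{align}
This holds for $r=0$. Suppose it holds for $r-1$. For $z=z^{k_r}$ and integers $y\in[-BN,BN]$, put
\[
\psi_z(y)=\Exp\big[(|y_{r-1}-y|-R_{r-1})^+\mid\mathcal C,z\big].
\]
Define $\psi_{z,s}$ in the same way, conditioning also on $s$. Both functions are convex in $y$.

Because the schedule is regular, $z$ takes at most $K=|\mathcal L|^{2n\eta N(L+1)}$ values. There are thus at most $2BNK$ increments $\psi_z(y+1)-\psi_z(y)$. The intervals of radius $1/(8BN^3K)$ about their negatives have total length at most $N^{-2}/2$. Choose $\beta_r\in[0,N^{-2}]$ outside these intervals.

By Lemma~\ref{lem:forget}(i), conditioning on $s$ changes each increment by at most $2\gamma^{N_0}$. By the last inequality in \eqref{eq:eta}, this is less than $1/(8BN^3K)$ for large $N$. Hence all increments of the convex function
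\begin{align}\label{eq:objective}
\psi_{z,s}(y)+\beta_r(y+BN)
\end{align}
are nonzero, and their signs do not depend on $s$. Its minimizer is therefore unique and independent of $s$. Call it $y_r(z)$.

4) \emph{The size of the minimum.} By \eqref{eq:azuma} and the induction hypothesis, $|y_{r-1}-Y_r|\le R_{r-1}-1$ except with probability $1/(2N^2)$. At an integer nearest to $Y_r$, the function \eqref{eq:objective} is therefore at most
\[
\frac{2BN}{2N^2}+\frac{2BN}{N^2}=\frac{3B}{N}.
\]
At any $y$ with $|y-Y_r|>3R_{r-1}$, it is at least $R_{r-1}/2>3B/N$. So $|y_r-Y_r|\le3R_{r-1}\le R_r-R_0$, which proves \eqref{eq:induction}.

For $r<M$, \eqref{eq:objective} is the expected penalty. For $r=M$, \eqref{eq:top} and \eqref{eq:induction} give $y_M\le H$. The last term of \eqref{eq:penalty} then vanishes at the prescribed forecast. It is nonnegative elsewhere, so neither the minimizer nor the minimum changes.
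\end{proof}

Let $\chi_N=3\omega nMB/(\epsilon N)$. By Lemma~\ref{lem:forecast}, under the prescribed messages an operator expects to lose at most $\chi_N$ through part 3. This holds given any $s$ and any of its histories within the block. Take $N$ so large that $\chi_N\le\kappa/12$.

\subsection{The Adjustment and Part (ii)}

Let $\Pi^i$ be the discounted utility plus the credits of operator $i$ in the main phase, under the prescribed messages. Let $\overline\Pi^i(\alpha)$ be its mean under the stationary law.

Apart from part 3, $\Pi^i$ depends only on the traffic of the main phase and on public random numbers. That portion is bounded by $C_1N$, where $C_1$ does not depend on $N$, $\alpha$ or $\delta$. Hence
\begin{align}\label{eq:bias}
\big|\Exp[\Pi^i\mid s]-\overline\Pi^i(\alpha)\big|\le2C_1N\gamma^{N_0}+\chi_N ,
\end{align}
which tends to zero as $N\to\infty$.

Let $\mathcal V_t$ be the space of functions $s\mapsto\Exp[f\mid s]$, where $f$ ranges over the real functions of the traffic in the first $t$ slots after $s$. These spaces increase with $t$ and lie in one finite-dimensional space. So they are all contained in $\mathcal V_d$, for some $d$ that depends only on the chain. Fix a linear right inverse of the map $f\mapsto\Exp[f\mid\cdot\,]$ from functions on $\mathcal L^d$ onto $\mathcal V_d$.

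The function $\overline\Pi^i(\alpha)-\Exp[\Pi^i\mid s]$ belongs to $\mathcal V_T\subseteq\mathcal V_d$. Let $c^i$ be its image under the right inverse, evaluated at the reports of the first $d$ slots. By \eqref{eq:bias}, for large $N$ we have $N_0\ge d$ and $|c^i|\le\kappa/12$. Under the prescribed messages,
\[
\Exp[\Pi^i+c^i\mid s]=\overline\Pi^i(\alpha)\qquad\text{for every }s.
\]
Let $a^i(s)$ be the expected discounted utility plus credits from the opening rule. It does not depend on $\alpha$, and $|a^i|\le N_0$. This proves (ii).

\subsection{Incentives: Part (i)}

Choose $\delta_1$ with $T^2(1-\delta_1)\le\kappa/12$. Discounting then changes the utility of a block by at most $\kappa/12$.

Consider the closing round first. Operator $i$'s statement $y_0^i$ enters only the credits of another operator. Each of its forecasts enters its own credits only through the penalty on that forecast, because consecutive forecasters differ. The messages are simultaneous. So, after true reports, the prescribed messages are optimal by Lemma~\ref{lem:forecast}.

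Now suppose operator $i$ is asked for a report and has been truthful so far in the block. Compare the prescribed continuation with any continuation that begins with a false report.

Part 4 depends only on the schedule, so it is the same under both. For part 2, use the true statements of the other operators to write $i$'s credit as a sum of one term for each coin tossed before a request to an operator $k$ with $k_1=i$. Let $w$ be the current word and $\lambda$ the true traffic of $k$. Both are fixed before the coin is tossed. The term is $-D(w,\lambda)/\alpha_i$ with probability $1-\eta$ and $\omega D(w,\lambda)/\alpha_i$ with probability $\eta$. Its mean is zero, whether or not $w$ contains false reports. Terms from earlier coins are unaffected by the continuation. So part 2 has the same expectation under both.

Next consider undiscounted utility plus the credits of the one-slot rules. The others report their true traffic whatever $i$ says. So truth is at least as good in every slot with $n$ reports, and it is better by at least $\kappa$ in the current slot if that slot is completed. This happens with probability at least $1-n\eta\ge1/2$.

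The false report can save at most $\kappa/12$ in expected penalties, since penalties are nonnegative. It can gain at most $\kappa/6$ through $c^i$, and at most $\kappa/12$ through discounting. It therefore lowers the expected score by at least $\kappa/2-\kappa/3>0$. Backward induction over the block proves (i).

\subsection{The Budget: Part (iii)}

Along a word $w_j$, the terms $D$ sum to $\Psi(w_j)$. By \eqref{eq:potential}, the $\alpha$-weighted total of part 1 and the charges of part 2 is at most $B(J+1)$. For a regular schedule and arbitrary messages, \eqref{eq:penalty} gives
\[
y_0^k=y_M^k+\sum_{r=1}^M(y_{r-1}^k-y_r^k)\le H+\sum_{r=0}^{M-1}R_r+\sum_{r=1}^M\Phi_r^k\le H+R_M+\sum_{r=1}^M\Phi_r^k .
\]
For any schedule, $y_0^k\le BN$. By \eqref{eq:fee}, the weighted total of parts 1--4 is thus never positive. Adding the opening credits and the adjustments gives
\begin{align}\label{eq:budget}
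\alpha\cdot X\le N_0/2+n/12\le n\epsilon N .
\end{align}

It remains to bound $\alpha\cdot\overline\Pi(\alpha)$ from below. At most $nN$ coins are tossed, so $\Exp J\le n\eta N$, and the probability of an irregular schedule tends to zero. Given that a word has begun, the probability that a blackout ends it after exactly $g$ complete slots is at most $n\eta$. Summing $\gamma^g$ over $g$ and over the words gives
\[
\Exp\,\Gamma\le1+(n\eta N+1)\,n\eta/q .
\]
Substituting into \eqref{eq:thresholds} and \eqref{eq:fee}, and using $\omega\le1/\eta$, we obtain
\[
\limsup_{N\to\infty}\frac{\Exp\Delta}{N}\le2Bn^2\xi+\frac{4^{M+2}Bn^3\eta}{q}<\epsilon .
\]

Under the prescribed messages and the stationary law, parts 1 and 2 have mean zero. The expected number of slots lost to blackouts is at most $(L+1)n\eta N\le\epsilon N$. So the expected undiscounted weighted utility of the main phase is at least $N(h(\alpha)-4n\epsilon)$. Part 4 costs at most $\epsilon N$ for large $N$. Part 3 and discounting together cost at most $n/6\le\epsilon N$. Since $n\ge2$,
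\[
\alpha\cdot\overline\Pi(\alpha)\ge N(h(\alpha)-5n\epsilon).
\]
With \eqref{eq:budget}, this is the inequality in (iii). Finally, all messages are bounded and every weight that appears in a denominator is at least $\epsilon$. So $\|X-\overline\Pi(\alpha)\|$ is bounded uniformly in $\alpha$ and $\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:folk}}\label{app:folk}

The set $\mathcal U$ contains the origin and a positive multiple of each coordinate vector, so it has nonempty interior. Since $\mathcal U$ is convex and $v$ strictly dominates $u_f$, there are interior points $b_0$ of $\mathcal U^*$ arbitrarily close to $v$. Choose $b_0$ and $\rho$ as in Section~\ref{sec:equilibrium}, with $\|b_0-v\|+\rho<\epsilon'$. Let $\mathcal B$ be the closed ball of radius $\rho$ about $b_0$. For every $b\in\mathcal B$ and every unit vector $\alpha$,
\begin{align}\label{eq:slack}
b^i\ge u_f^i+\rho,\qquad\alpha\cdot b\le h(\alpha)-\rho .
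\end{align}
Put $T_\delta=\sum_{t=0}^{T-1}\delta^t$. Take $\delta\ge\delta_1$ so close to 1 that $T_\delta\ge N$.

1) \emph{The balances stay in $\mathcal B$, whatever messages are sent.} Suppose $b_l\in\mathcal B$. By \eqref{eq:update}, $b_{l+1}=b_l+\theta Q$, where
\[
\theta=(1-\delta)\delta^{-T},\qquad Q=T_\delta b_l+X_l-\overline\Pi(\alpha^{(l)}).
\]
We have $\|Q\|\le\overline Q:=nT+\overline X$. By Lemma~\ref{lem:block}(iii) and \eqref{eq:slack},
\[
\alpha^{(l)}\cdot Q\le-N\rho+nN_0+6n\epsilon N\le-N\rho/2 .
\]
Hence
\[
\|b_{l+1}-b_0\|^2\le\|b_l-b_0\|^2-\theta N\rho\|b_l-b_0\|+\theta^2\overline Q^2 .
\]
Take $\delta$ so close to 1 that $\theta\overline Q^2\le N\rho^2/2$ and $\theta\overline Q\le\rho/2$. If $\|b_l-b_0\|\ge\rho/2$, the distance to $b_0$ does not increase. Otherwise the step has length at most $\rho/2$. In both cases $b_{l+1}\in\mathcal B$.

2) \emph{Credits are redeemed exactly.} The balances are bounded, so \eqref{eq:update} telescopes. On every path on which the assigned PSDs are used, and for every block $l_0$,
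\begin{align}\label{eq:identity}
(1-\delta)\sum_{l\ge l_0}\delta^{(l-l_0)T}U_l^i=b_{l_0}^i+(1-\delta)\sum_{l\ge l_0}\delta^{(l-l_0)T}\big(U_l^i+X_l^i-\overline\Pi^i(\alpha^{(l)})\big).
\end{align}
Let $s_l$ be the state of the chain just before block $l$. Condition on everything that precedes that block, including $s_l$, and let the other operators follow the profile. By Lemma~\ref{lem:block}(i) and (ii), the term in parentheses has mean at most $a^i(s_l)$, whatever messages operator $i$ sends. Equality holds for the prescribed messages. Under the profile, the revenue from the start of block $l_0$ is therefore within $N_0/T_\delta\le2\epsilon$ of $b_{l_0}^i$, for any beliefs about the past.

3) \emph{Beliefs and messages.} Every operator starts each block with true reports, whatever it did before. By \eqref{eq:positive}, every sequence of reports by the others has positive probability. So Bayes' rule applies throughout the reporting rounds of a block, and each operator believes that the others have been truthful in that block. A closing message or a PSD of probability zero leaves beliefs about the traffic unchanged.

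Consider any information set of operator $i$ in block $l_0$ of the cooperation state, and any continuation that uses the assigned PSDs. In \eqref{eq:identity}, $b_{l_0}$ and $\alpha^{(l_0)}$ are already fixed. The term of each later block $l$ has expectation at most $\Exp\,a^i(s_l)$, and the profile attains this bound. The bound does not depend on anyone's behavior, because the chain is exogenous and $a^i$ does not depend on the weights. It is thus optimal to maximize the expected score of the current block and then follow the profile.

After true reports, the prescribed messages do this for every $s_{l_0}$ by Lemma~\ref{lem:block}(i), and hence for every belief about $s_{l_0}$. After a false report, the profile does it by definition. A maximizing plan exists because the rest of the block is a finite decision problem.

4) \emph{Deviations in PSD.} By Lemma~\ref{lem:outer}, the strategies are optimal in the punishment state. Suppose an operator departs from its assigned PSD. It earns at most 1 in that slot. By Lemma~\ref{lem:forget}(i), it expects at most $u_f^i+\gamma^t$ in the $t$-th slot afterwards. Its revenue from that slot on is therefore at most $u_f^i+(1-\delta)/q$.

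By step 2, \eqref{eq:slack} and the nonnegativity of utilities, conforming gives at least $\delta^T(u_f^i+\rho-2\epsilon)$. Since $2\epsilon<\rho$, this is larger for $\delta$ close to 1. Any strategy is thus improved by conforming from the point of its first departure from an assigned PSD. With step 3, this proves optimality at every information set.

By step 2, the revenue vector is within $2\epsilon\sqrt n\le\rho$ of $b_0$, and so within $\epsilon'$ of $v$. For the last assertion, the points of $\mathcal U$ that strictly dominate $u_f$ are dense in the compact convex set $\mathcal U^*$ as soon as one exists. Apply the first assertion to a finite net of such points, and use Lemma~\ref{lem:outer} for the reverse inclusion. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Etkin} R. Etkin, A. Parekh, and D. Tse, ``Spectrum sharing for unlicensed bands,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 25, no. 3, 2007.
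\bibitem{Teng} F. Teng, D. Guo, and M. L. Honig, ``Sharing of unlicensed spectrum by strategic operators,'' arXiv:1408.2572.
\bibitem{FLM} D. Fudenberg, D. Levine, and E. Maskin, ``The folk theorem with imperfect public information,'' \emph{Econometrica}, vol. 62, no. 5, 1994.
\bibitem{Balseiro} S. R. Balseiro, H. Gurkan, and P. Sun, ``Multiagent mechanism design without money,'' \emph{Oper. Res.}, vol. 67, no. 5, 2019.
\bibitem{Blanchard} M. Blanchard and P. Jaillet, ``Near-optimal mechanisms for resource allocation without monetary transfers,'' arXiv:2408.10066.
\bibitem{Lin} D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, and \'E. Tardos, ``Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation,'' arXiv:2610.25067.
\bibitem{Escobar} J. F. Escobar and J. Toikka, ``Efficiency in games with Markovian private information,'' \emph{Econometrica}, vol. 81, no. 5, 2013.
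\bibitem{HTV} J. H\"orner, S. Takahashi, and N. Vieille, ``Truthful equilibria in dynamic Bayesian games,'' \emph{Econometrica}, vol. 83, no. 5, 2015. See also Cowles Foundation Discussion Paper 1933, 2013.
\bibitem{ACG} C. d'Aspremont, J. Cr\'emer, and L.-A. G\'erard-Varet, ``Balanced Bayesian mechanisms,'' \emph{J. Econ. Theory}, vol. 115, no. 2, 2004.
\bibitem{Groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol. 41, no. 4, 1973.
\bibitem{Athey} S. Athey and I. Segal, ``An efficient dynamic mechanism,'' \emph{Econometrica}, vol. 81, no. 6, 2013.
\bibitem{AMP} D. Abreu, P. Milgrom, and D. Pearce, ``Information and timing in repeated partnerships,'' \emph{Econometrica}, vol. 59, no. 6, 1991.
\bibitem{Compte} O. Compte, ``Communication in repeated games with imperfect private monitoring,'' \emph{Econometrica}, vol. 66, no. 3, 1998.
\bibitem{Kandori} M. Kandori and H. Matsushima, ``Private observation, communication and collusion,'' \emph{Econometrica}, vol. 66, no. 3, 1998.
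\bibitem{BenPorath} E. Ben-Porath and M. Kahneman, ``Communication in repeated games with costly monitoring,'' \emph{Games Econ. Behav.}, vol. 44, 2003.
\bibitem{Chan} J. Chan and W. Zhang, ``Self-evident events and the value of linking,'' working paper, version of June 2021.
\bibitem{Samet} D. Samet, ``Iterated expectations and common priors,'' \emph{Games Econ. Behav.}, vol. 24, 1998.
\bibitem{HO} J. H\"orner and W. Olszewski, ``The folk theorem for games with private almost-perfect monitoring,'' \emph{Econometrica}, vol. 74, no. 6, 2006.
\bibitem{RMM} R. Radner, R. Myerson, and E. Maskin, ``An example of a repeated partnership game with discounting and with uniformly inefficient equilibria,'' \emph{Rev. Econ. Stud.}, vol. 53, no. 1, 1986.
\bibitem{BDM} G. M. Becker, M. H. DeGroot, and J. Marschak, ``Measuring utility by a single-response sequential method,'' \emph{Behav. Sci.}, vol. 9, no. 3, 1964.
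\end{thebibliography}
\end{document}
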